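# Moments of vicious walkers without a GUE-to-GOE transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vicious walkers are $N$ Brownian motions that leave the origin and avoid each other up to a time $T$. Katori and Komatsuda expanded their moments in Möbius graphs, whose weights grow as the statistics pass from the Gaussian unitary ensemble (GUE) to the Gaussian orthogonal ensemble (GOE). We study how much of this transition such expansions can detect. We construct non-colliding Brownian motions which have exactly the same moments for every order, every $N$ and every $t\le T$, but keep GUE bulk statistics even at $t=T$. The proof rests on a decomposition of the singular values of the Pandey–Mehta ensemble into the spectra of two correlated antisymmetric Gaussian matrices. The decomposition also shows that gap probabilities for intervals centred at the origin are monotone throughout the transition. We then admit products of moments at different times. All such correlators of total degree at most $D_N$ can be reproduced exactly by a system whose energy-averaged bulk statistics at time $T$ are those of the GUE, if and only if $D_N=o(N)$.

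## I. INTRODUCTION

Walkers on a line that are forbidden to meet were introduced by Fisher as a model of wetting and melting [1], and they have become a standard dynamical picture of random matrix spectra. Let $X_1(t)<\dots<X_N(t)$ be Brownian motions started at the origin and conditioned not to collide during $(0,T]$. Katori and Tanemura [2] identified their positions at time $t$ with the eigenvalues of the Pandey–Mehta ensemble [3]. Up to scale, this ensemble is the GUE as $t\to0$ and the GOE at $t=T$.

Katori and Komatsuda [4] described this transition through the moments
$$
M_{N,T}(t,k)=\Big\langle\sum_j X_j(t)^{2k}\Big\rangle .
$$
They wrote the moments as sums over gluings of a $2k$-gon, in which each twisted ribbon has the weight $\gamma=t/(2T-t)$, and they evaluated the coefficients. Their formula joins the orientable enumeration of Harer and Zagier [5] to the enumeration on general surfaces [6]. They proposed correlators of moments at different times as the next object of study. It is natural to read the growth of the non-orientable terms as the signature of the transition, and we ask how far this reading can be taken.

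Our first answer is an example. Let $N$ non-colliding paths run for the doubled time $2T$, with $N-1$ of them returning to the origin and one ending at a suitably distributed random point. We show that at every $t\le T$ this system has exactly the particle density of the vicious walkers, and so reproduces every term of the Möbius expansion. Yet at a fixed time it is the spectrum of a GUE matrix with one modified entry, and its bulk statistics stay in the GUE class.

The reason lies in the singular values. Forrester [7] and Edelman and La Croix [8] showed that the singular values of the GUE are the union of the spectra of two independent antisymmetric Gaussian matrices. Bornemann and La Croix [9] represented those of the GOE by one antisymmetric matrix and a border. We prove an identity for the GOE plus an arbitrary imaginary antisymmetric matrix, which contains both results and covers the whole transition. In this identity $\gamma$ appears twice: in the variance of the border, and as the correlation between two matrices. The moments do not depend on the correlation.

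Dependence on the correlation is monotone, and this gives inequalities at every $N$. For example, the probability that a scaled interval centred at the origin is empty is nondecreasing in time, and our example bounds it from below. In the Pandey–Mehta bulk limit, all neighbour spacings are monotone in the convex order. The closest comparisons known to us are the interpolation of the leading counting variance [10] and the convex domination of normalized $\beta$-ensemble gaps by the exponential law [11].

Our second answer concerns the correlators proposed in [4]. All of them up to any total degree $o(N)$ can be matched exactly by a system with energy-averaged GUE statistics at time $T$. This is impossible for degree $\epsilon N$, whatever $\epsilon>0$. Thus graphs with a number of ribbons proportional to $N$ are necessary and sufficient to exclude GUE statistics. Related limitations are known for recovering a global spectral distribution from moments [12], and for band-limited correlations of point processes [13]. Here exact joint moments at finite $N$ are compared with the local limit.

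Section II fixes the notation. The decomposition and the example are given in Sec. III, the inequalities in Sec. IV, and the threshold in the degree in Sec. V. Section VI contains some remarks. Appendices A and B prove a correlation inequality and a moment bound.

## II. WALKER SYSTEMS AND MATRIX MODELS

Let $G$ and $S$ be $N\times N$ GUE and GOE matrices, with densities proportional to $e^{-\mathrm{tr}\,G^2/2}$ and $e^{-\mathrm{tr}\,S^2/4}$. A real antisymmetric matrix or a real vector is *standard* if its free entries are independent standard Gaussians. We write $A,\tilde A,A_1,A_2$ for standard antisymmetric $N\times N$ matrices and $b,b'$ for standard vectors in $\mathbf R^N$. All these objects are independent. Note that $G\overset d=(S+i\tilde A)/\sqrt2$.

Let $W_\tau(t)$ be the Hermitian Brownian bridge from $0$ to $0$ on $[0,\tau]$, so that $W_\tau(t)\overset d=\sqrt{t(1-t/\tau)}\,G$. For a Hermitian matrix $Q$, the eigenvalues of $W_\tau(t)+(t/\tau)Q$ are Brownian bridges from the origin to the eigenvalues of $Q$, conditioned not to collide in $(0,\tau)$ [14]. By a *walker system* we mean the eigenvalue process $x(t)$ of
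$$
W_T(t)+\frac tT\,\mathrm{diag}(y),\qquad 0\le t\le T, \tag{1}
$$
where the end configuration $y$ is independent of $W_T$ and has finite moments. Walker systems differ only in the law of their end points.

The vicious walkers correspond to taking for $y$ the spectrum of $\sqrt{T/2}\,S$. Put
$$
v=\frac{t(2T-t)}{2T},\qquad \gamma=\frac t{2T-t}.
$$
Then $X(t)/\sqrt v$ is distributed as the spectrum of the Pandey–Mehta matrix [2,4]
$$
H_\gamma=\sqrt{\tfrac{1+\gamma}2}\,S+i\sqrt{\tfrac{1-\gamma}2}\,\tilde A. \tag{2}
$$

With $p_k(x)=\sum_jx_j^k$, a *correlator of degree* $k_1+\dots+k_\ell$ is an average
$$
\big\langle p_{k_1}(x(t_1))\cdots p_{k_\ell}(x(t_\ell))\big\rangle,\qquad t_1,\dots,t_\ell\in[0,T].
$$
For the vicious walkers, the Wick formula expresses a correlator of degree $2k$ by Möbius graphs with $k$ ribbons.

To describe local statistics, put $\xi=x(t)/\sqrt{Nv}$ and $\rho(E)=\sqrt{4-E^2}/2\pi$. Let $\Xi(E)$ be the point process
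$$
w_j=N\rho(E)(\xi_j-E),\qquad 1\le j\le N. \tag{3}
$$
For the GOE and the GUE at any $E\in(-2,2)$, it converges in law to $\mathrm{Sine}_1$ and $\mathrm{Sine}_2$, respectively. These processes are stationary, with unit density and logarithmic number variance. Their linear statistics have the variance
$$
\int|\hat\phi(\tau)|^2\mathcal K_\beta(\tau)\,d\tau,\qquad \hat\phi(\tau)=\int\phi(w)e^{-2\pi i\tau w}dw,
$$
where, for $|\tau|\le1$ [15],
$$
\mathcal K_1(\tau)=2|\tau|-|\tau|\ln(1+2|\tau|),\qquad \mathcal K_2(\tau)=|\tau|. \tag{4}
$$

We say that a sequence of random configurations *has GUE statistics* if $\Xi(E)$ converges in law to $\mathrm{Sine}_2$ whenever $E$ is independent and uniform on a compact interval $I\subset(-2,2)$ of positive length. Convergence at each fixed $E$ implies this.

## III. A SYSTEM WITH ONE FREE END

### A. A first test: the fourth moment

Let $\Pi$ be the matrix whose only nonzero entry is $\Pi_{11}=1$. Let $\chi$ be $\|b'\|$ multiplied by an independent fair sign. Define $Y(t)$ as the spectrum of
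$$
W_{2T}(t)+\frac t{2T}\sqrt{2T}\,\chi\,\Pi .
$$
At time $2T$, one of these non-colliding paths ends at $\sqrt{2T}\chi$ and the others end at the origin. Given the matrix at time $T$, the earlier matrix path is a Brownian bridge. By unitary invariance, $Y$ restricted to $[0,T]$ is therefore a walker system. Since $t^2/(2Tv)=\gamma$, the configuration $Y(t)/\sqrt v$ is distributed as the spectrum of
$$
J_\gamma=G+\sqrt\gamma\,\chi\,\Pi. \tag{5}
$$

The Wick formula for the GUE gives
$$
\langle\mathrm{tr}(G+\theta\Pi)^4\rangle=2N^3+N+(4N+2)\theta^2+\theta^4 .
$$
Using $\langle\chi^2\rangle=N$ and $\langle\chi^4\rangle=N(N+2)$, we find
$$
\langle\mathrm{tr}\,J_\gamma^4\rangle=2N^3+(4\gamma+\gamma^2)N^2+(1+2\gamma+2\gamma^2)N .
$$
This is the sum of the twelve Möbius graphs computed in [4], although no twisted ribbon has been used. We now show that the agreement holds at every order.

### B. Folding of the spectrum

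For a Hermitian matrix $H$, let $\mathrm{sv}(H)$ be the multiset of absolute values of its eigenvalues. A real antisymmetric matrix $K$ of size $m$ has the eigenvalues $\pm i\sigma_1,\dots,\pm i\sigma_n$, where $n=\lfloor m/2\rfloor$, and one more zero if $m$ is odd. We write
$$
\sigma(K)=(\sigma_1\ge\dots\ge\sigma_n\ge0),\qquad [K,u]=\begin{pmatrix}K&u\\-u^{\mathsf T}&0\end{pmatrix},
$$
and use $\sqcup$ for the union of multisets.

We need two standard consequences of the Harish-Chandra formula [16,17]. If $Q$ has distinct eigenvalues $a_j$, the eigenvalue density of $G+Q$ is proportional to
$$
\det[x_l^{j-1}]\,\det[e^{a_jx_l}]\,e^{-\|x\|^2/2}. \tag{6}
$$
If a standard antisymmetric matrix of size $m$ is added to $K$, where $\sigma(K)=(k_j)$ has distinct positive entries, the density of $\sigma$ for the sum is proportional to
$$
\begin{aligned}
&\det[s_l^{2j-2}]\,\det[\cosh k_js_l]\,e^{-\|s\|^2/2}&& (m\text{ even}),\\
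&\det[s_l^{2j-1}]\,\det[\sinh k_js_l]\,e^{-\|s\|^2/2}&& (m\text{ odd}).
\end{aligned}\tag{7}
$$
When some $a_j$ or $k_j$ tend to zero, the corresponding functions are replaced by the lowest monomials, of the appropriate parity in (7).

The next step is the parity argument of [7,8]. Consider a density on $\mathbf R^N$ of the form
$$
\det[\varphi_j(x_l)]\det[\psi_j(x_l)]\,e^{-\|x\|^2/2},
$$
where $\varphi_j,\psi_j$ are even for $j\le p$ and odd for $j>p$. Expand both determinants along their first $p$ rows. Under sign changes $x_l\mapsto\varepsilon_lx_l$, the term with column set $C$ is multiplied by $\prod_{l\notin C}\varepsilon_l$. Summation over the signs removes all products of terms with different column sets. Hence the absolute values have a density proportional to
$$
\sum_{|C|=p}P_{\rm e}(s_C)\,P_{\rm o}(s_{C^c}), \tag{8}
$$
where $P_{\rm e}$ and $P_{\rm o}$ have the original form but use only the even or only the odd functions. If both are proportional to probability densities, (8) describes the union of two independent configurations.

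We apply this to (6) for two choices of $Q$.

First let $Q=iK$, with $K$ real antisymmetric and with distinct positive $k_j$. The eigenvalues of $Q$ are $\pm k_j$, and also $0$ if $N$ is odd. Row operations replace $e^{\pm k_jx}$ by $\cosh k_jx$ and $\sinh k_jx$.

Next let $Q=\theta\Pi$ with $\theta\ne0$. The second determinant in (6) then contains $1,x,\dots,x^{N-2},e^{\theta x}$. Averaging the density with its image under $x\mapsto-x$ does not change the law of the absolute values. It replaces $e^{\theta x}$ by $(e^{\theta x}+(-1)^{N-1}e^{-\theta x})/2$.

The functions in the second determinant are therefore as follows. The value of $m$ identifies the resulting density in (7).

| $Q$ | $N$ | even functions | odd functions |
|---|---|---|---|
| $iK$ | $2n$ | $\cosh k_jx$; $m=N$ | $\sinh k_jx$; $m=N+1$ |
| $iK$ | $2n+1$ | $1,\ \cosh k_jx$; $m=N+1$ | $\sinh k_jx$; $m=N$ |
| $\theta\Pi$ | $2n$ | $1,x^2,\dots,x^{2n-2}$; $m=N$ | $x,\dots,x^{2n-3},\ \sinh\theta x$; $m=N+1$ |
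| $\theta\Pi$ | $2n+1$ | $1,\dots,x^{2n-2},\ \cosh\theta x$; $m=N+1$ | $x,x^3,\dots,x^{2n-1}$; $m=N$ |

Now $\sigma([K,0])$ equals $\sigma(K)$, with a zero appended if $N$ is odd, and $\sigma([0,u])=(\|u\|,0,\dots,0)$. Thus
$$
\mathrm{sv}(G+iK)\overset d=\sigma(A_1+K)\sqcup\sigma([A_2+K,b]), \tag{9}
$$
$$
\mathrm{sv}(G+\theta\Pi)\overset d=\sigma(A_1)\sqcup\sigma([A_2,b+u]),\qquad\|u\|=|\theta|. \tag{10}
$$
By continuity, these hold for all $K$ and $\theta$.

### C. The general identity

Because (9) holds for every $K$, we can remove the noise from the imaginary part. For a bounded continuous symmetric function $F$ and a real antisymmetric matrix $B$, put
$$
\Phi_1(B)=\big\langle F(\mathrm{sv}(S+iB))\big\rangle,\qquad
\Phi_2(B)=\big\langle F\big(\sigma(A+B)\sqcup\sigma([A-B,\sqrt2\,b])\big)\big\rangle .
$$
In (9), take $G=(S+i\tilde A)/\sqrt2$ and $A_{1,2}=(\tilde A\pm A)/\sqrt2$, and multiply by $\sqrt2$. Since $\sigma$ is unchanged by an overall sign and $-b\overset d=b$, we obtain
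$$
\langle\Phi_1(\tilde A+\sqrt2K)\rangle=\langle\Phi_2(\tilde A+\sqrt2K)\rangle\quad\text{for all }K .
$$
Convolution with a Gaussian density is injective on bounded continuous functions. Hence $\Phi_1=\Phi_2$.

For $a>0$ and $0\le r\le1$, define
$$
\Sigma(a,r)=\sigma(A)\sqcup\sigma([A',\sqrt a\,b]),\qquad A'=rA+\sqrt{1-r^2}\,\tilde A .
$$
In the identity $\Phi_1=\Phi_2$, take $B=\sqrt{(1-\gamma)/(1+\gamma)}\,\tilde A$ and multiply the matrices by $\sqrt{(1+\gamma)/2}$. The Hermitian matrix becomes (2). The matrices $A\pm B$ become standard with correlation $\gamma$, and the border has variance $1+\gamma$.

Similarly, take $u=\sqrt\gamma\,b'$ and $\theta=\sqrt\gamma\,\chi$ in (10). The Hermitian matrix becomes (5), and the border again has variance $1+\gamma$. We have proved the following.

**Theorem 1.** *For every $N$ and every fixed real antisymmetric matrix $B$,*
$$
\mathrm{sv}(S+iB)\overset d=\sigma(A+B)\sqcup\sigma([A-B,\sqrt2\,b]),
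$$
*with the same $A$ in both terms. For $0\le\gamma\le1$,*
$$
\mathrm{sv}(H_\gamma)\overset d=\Sigma(1+\gamma,\gamma),\qquad
\mathrm{sv}(J_\gamma)\overset d=\Sigma(1+\gamma,0). \tag{11}
$$

The first identity in (11) reduces to the result of [7,8] at $\gamma=0$ and to that of [9] at $\gamma=1$.

The mean density of a union is the sum of the two mean densities. The mean density of $\Sigma(a,r)$ is therefore independent of $r$. The mean eigenvalue densities of $H_\gamma$ and $J_\gamma$ are even, so (11) shows that they coincide.

For the local statistics we use a theorem of Shcherbina [18, Theorem 2]. Add to $G/\sqrt N$ an independent matrix whose eigenvalues have finite second moments, and whose empirical spectral measure converges in probability to a deterministic compactly supported measure. Then the local correlation functions converge to those of $\mathrm{Sine}_2$ in the bulk of the limiting spectrum. For $J_\gamma/\sqrt N$, the measure is $\delta_0$ and the bulk is $(-2,2)$. This gives the example.

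**Theorem 2.** *For every $N$ and $0<t\le T$, the systems $X(t)$ and $Y(t)$ have the same particle density. In particular,*
$$
\Big\langle\sum_jY_j(t)^{2k}\Big\rangle=M_{N,T}(t,k)\qquad\text{for all }k .
$$
*For each fixed $t\in(0,T]$ and $E\in(-2,2)$, the local process of $Y(t)$ converges to $\mathrm{Sine}_2$, whereas that of $X(T)$ converges to $\mathrm{Sine}_1$.*

## IV. MONOTONICITY OF THE TRANSITION

By (11), the absolute positions in the two systems differ only through $r$. In Appendix A we prove two facts.

(a) Each coordinate of $\sigma([A',\sqrt a\,b])$ is nondecreasing in $a$.

(b) If $F_1,F_2$ are bounded, measurable and nondecreasing in the coordinatewise order, then
$$
\big\langle F_1(\sigma(A))\,F_2(\sigma([A',\sqrt a\,b]))\big\rangle
$$
is nondecreasing in $r\in[0,1]$.

Let $f\ge0$ be nondecreasing on $[0,\infty)$. Let $U$ and $V$ be the sums of $f$ over the two parts of $\Sigma(a,r)$. As in the theory of concordance [19], we write
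$$
\langle(U+V-c)_+\rangle=\int_{\mathbf R}\Pr(U>u,\ V>c-u)\,du .
$$
By (a) and (b), the integrand is nondecreasing in both $a$ and $r$. A nondecreasing convex function on $[0,\infty)$ is a constant plus a positive mixture of the functions $(\,\cdot-c)_+$. Since $\gamma$ increases with $t$, (11) yields the next result.

**Theorem 3.** *Let $f$ and $\Psi$ be nonnegative and nondecreasing on $[0,\infty)$, with $\Psi$ convex. For every $N$ and $0<t\le T$,*
$$
\Big\langle\Psi\Big(\sum_jf\big(|X_j(t)|/\sqrt v\big)\Big)\Big\rangle\ \ge\
\Big\langle\Psi\Big(\sum_jf\big(|Y_j(t)|/\sqrt v\big)\Big)\Big\rangle ,
$$
*and the left side is nondecreasing in $t$. Equality holds when $\Psi$ is linear.*

The growth of the scaled moments found in [4] is the case $f(x)=x^{2k}$, $\Psi(u)=u$.

For a local consequence, let $n(s)$ be the number of walkers with $|X_j(t)|\le s\sqrt v$. Choose $f=\mathbf 1_{(s,\infty)}$ and $\Psi(u)=(u-N+k)_+$. Then
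$$
\big\langle(k-n(s))_+\big\rangle\ \text{ is nondecreasing in }t\quad\text{for all }N,\ k\ge1,\ s>0. \tag{12}
$$
For $k=1$ this is the gap probability $\Pr(n(s)=0)$.

When $N\to\infty$ with $N(1-\gamma)\to\lambda$, the process $\Xi(0)$ converges to the Pandey–Mehta bulk process [3,15]. It is stationary, has unit density, and passes from $\mathrm{Sine}_1$ at $\lambda=0$ to $\mathrm{Sine}_2$ as $\lambda\to\infty$. The function in (12) is bounded, so the inequality passes to this limit.

Suppose that an interval of length $L$ contains $n$ points. Then $(k-n)_+$ counts the points to its left whose $k$th successor lies to its right. By stationarity,
$$
\langle(k-n)_+\rangle=\langle(d_k-L)_+\rangle ,
$$
where $d_k$ is the distance from a typical point to its $k$th successor. Since $\langle d_k\rangle=k$, we conclude that *each spacing $d_k$ of the Pandey–Mehta bulk process is nonincreasing in $\lambda$ in the convex order*.

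## V. CORRELATORS OF HIGH DEGREE

For $N\ge2$, a correlator of degree four distinguishes $X$ from $Y$. Indeed, (11) shows that the variances of $p_2$ differ by $2\gamma^2N(N-1)v^2$. We now determine the degree at which correlators exclude *every* walker system with GUE statistics at time $T$.

### A. Matching of power sums

Given the end configuration $y$ in (1), a correlator of degree at most $D$ is a polynomial in $y$ of degree at most $D$. It is symmetric, because $W_T$ is invariant in law under permutation of the basis. Hence it is a polynomial in $p_1(y),\dots,p_D(y)$. It thus suffices to change the end configuration while preserving its first $D$ power sums.

Let $x,z\in\mathbf R^N$ have nondecreasing coordinates. We claim that there is a nondecreasing $y$ such that, with $u=z-y$,
$$
p_k(y)=p_k(x)\quad(k\le D),\qquad
\|u\|\le\|z-x\|,\qquad
\sum_j|u_{j+1}-u_j|\le4\sqrt D\,\|z-x\|. \tag{13}
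$$

Take for $y$ a point nearest to $z$ in the closed set defined by the first condition. This set contains $x$, which gives the second condition. The set is invariant under permutations, and sorting does not increase the distance to $z$, so $y$ may be taken nondecreasing. Taking the lexicographically least such point makes the choice measurable.

Suppose that $y$ has at least $D$ distinct coordinates. Then the gradients of $p_1,\dots,p_D$ at $y$ are independent, by the Vandermonde determinant. The Lagrange condition gives $u_j=q(y_j)$ for a polynomial $q$ of degree less than $D$. If instead $y$ has fewer than $D$ distinct coordinates, $u_j=z_j-y_j$ is nondecreasing on each block where $y_j$ is constant.

In both cases the indices split into at most $D$ intervals on which $u$ is monotone. Let $m_i$ be the maximum of $|u_j|$ on the $i$th interval. That interval contributes at most $2m_i$ to the variation, and the step to the next interval contributes at most $m_i+m_{i+1}$. The total is at most $4\sum_im_i\le4\sqrt D\,\|u\|$, which proves (13).

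### B. Degree $o(N)$

Assume $1\le D_N=o(N)$. Let $x$ and $g$ be the spectra of $\sqrt NS$ and $\sqrt NG$. In these units the bulk is $(-2N,2N)$, and we put $e=NE$.

We first construct a configuration $z$ that is close to $x$ and agrees locally with $g$. Cut the line into cells of length $\Lambda$, using a grid with an independent uniform shift. In a cell containing $n$ points of $x$, take the leftmost $n$ points of $g$. If there are too few, add copies of the left end point of the cell. The resulting $z$ has as many points as $x$ in every cell, so
$$
|z_j-x_j|\le\Lambda\quad\text{for all }j .
$$

Let $E$ be uniform on $(-2,2)$. Denote by $\eta_N(\Lambda,R)$ the probability that $z$ and $g$ differ in $[e-R,e+R]$. The cell containing $e$ is $[e-\omega\Lambda,e+(1-\omega)\Lambda)$, where $\omega$ is uniform on $(0,1)$ and independent of $x,g,E$. The configurations agree in the window if it is interior to this cell and
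$$
\#\{j:g_j\in[e-\omega\Lambda,e+R]\}\le\#\{j:x_j\text{ lies in the cell}\}.
$$
For fixed $E$ and $\omega$, these counts converge in law to counts of $\mathrm{Sine}_2$ and $\mathrm{Sine}_1$. Their means are $\rho(E)(\omega\Lambda+R)$ and $\rho(E)\Lambda$, and their variances are $O(\ln\Lambda)$ for large $\Lambda$. Since $0<\omega<1$, Chebyshev's inequality and dominated convergence give
$$
\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\eta_N(\Lambda,R)=0\quad\text{for every }R .
$$
By a diagonal choice, let $\Lambda_N\to\infty$ so slowly that $\eta_N(\Lambda_N,R)\to0$ for every $R$ and $\Lambda_N^2D_N/N\to0$. Then $z$ has GUE statistics.

Now apply (13). Since $\|z-x\|\le\Lambda_N\sqrt N$, there is a deterministic sequence $\delta_N\to0$ with
$$
\max_j|u_j|\le\delta_NN,\qquad\sum_j|u_{j+1}-u_j|\le\delta_NN. \tag{14}
$$
It remains to show that $y$ also has GUE statistics.

Fix $I$ and let $e$ be uniform on $NI$. With probability tending to one, $e$ lies in some gap $[z_j,z_{j+1})$, and the length of this gap is tight. Both facts follow from the convergence to $\mathrm{Sine}_2$. Define $\pi(e)=e-u_j$ whenever this point lies in $[y_j,y_{j+1})$.

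The map $\pi$ is injective and preserves Lebesgue measure. By (14), it moves points by at most $\delta_NN$, and it is undefined on a part of $[z_1,z_N)$ of length at most $\delta_NN$. Conditionally on the configurations, we can therefore couple $e$ with a uniform point $e'$ of $NI$ so that $\Pr(e'=\pi(e))\to1$.

Fix $m$, and call an index $j$ bad if
$$
\sum_{|i-j|\le m}|u_{i+1}-u_i|>\sqrt{\delta_N}.
$$
By (14), at most $(2m+1)\sqrt{\delta_N}\,N$ indices are bad. For any $R$, the probability that $e$ lies in a gap with a bad index is at most
$$
\Pr(\text{its gap is longer than }R)+R(2m+1)\sqrt{\delta_N}/|I| .
$$
By tightness, this probability tends to zero. If $j$ is not bad and $e'=\pi(e)$, then
$$
|(y_i-e')-(z_i-e)|=|u_i-u_j|\le\sqrt{\delta_N}\qquad(|i-j|\le m).
$$
Moreover, $\rho(e'/N)/\rho(e/N)\to1$ in probability. Thus the $m$ nearest points on each side of the observation point have the same limiting law for $y$ as for $z$. Since $m$ is arbitrary, $y$ has GUE statistics.

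The walker system with end configuration $\sqrt{T/2N}\,y$ therefore has GUE statistics at time $T$. By Sec. V A, it reproduces all correlators of the vicious walkers up to degree $D_N$.

### C. Degree proportional to $N$

Suppose now that, along a subsequence, a walker system reproduces the correlators at time $T$ up to degree $\epsilon N$, where $0<\epsilon\le1$. We use the familiar difference between the slopes in (4).

Put $\kappa=\epsilon/200$, and let $n$ be the largest odd integer not exceeding $2\kappa N$. With the Chebyshev polynomial $\mathcal T_n$, define
$$
F_N(w)=\frac{\mathcal T_n(w/2N)}{nw/2N}.
$$
This is a polynomial of degree $n-1$. Since $\mathcal T_n(s)=\pm\sin(n\arcsin s)$ on $[-1,1]$, we have
$$
F_N(w)^4\longrightarrow\phi(w)=\Big(\frac{\sin\kappa w}{\kappa w}\Big)^4
$$
uniformly on compact sets.

Take $E$ uniform on $[-1,1]$ and $w_j$ as in (3), at time $T$. Set
$$
Z=\sum_jF_N(w_j)^4,\qquad Z_*=\sum_j(1+w_j^2)F_N(w_j)^4 .
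$$
For fixed $E$, both $Z^2$ and $Z_*^3$ are symmetric polynomials in the positions, of degree at most $12n\le\epsilon N$. Their averages therefore equal those for the GOE. In Appendix B we show that for the GOE
$$
\limsup_{N\to\infty}\langle Z_*^3\rangle<\infty. \tag{15}
$$

It follows for both systems that $Z^2$ is uniformly integrable. Also, the points with $|w_j|>R$ contribute at most $Z_*/R^2$ to $Z$. Hence, if $\Xi(E)$ converges in law to $\mathrm{Sine}_\beta$, then $Z$ converges in law to the linear statistic of $\phi$, and
$$
\langle Z^2\rangle\longrightarrow\Big(\int\phi\Big)^2+\int|\hat\phi(\tau)|^2\mathcal K_\beta(\tau)\,d\tau .
$$
The function $\hat\phi$ is continuous, positive at zero, and supported in $|\tau|\le2\kappa/\pi<1/2$. On this interval $\mathcal K_1>\mathcal K_2$ except at zero. The limits for $\beta=1$ and $\beta=2$ differ, so the system cannot have GUE statistics. Together with Sec. V B, this proves the following.

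**Theorem 4.** *Let $D_N$ be positive integers. The following statements are equivalent.*

*(i) There is a sequence of walker systems that has GUE statistics at time $T$, in the energy-averaged sense of Sec. II, and whose correlators of degree at most $D_N$ equal those of the vicious walkers for all choices of times.*

*(ii) $D_N/N\to0$.*

## VI. CONCLUDING REMARKS

Theorem 2 gives a formula without subtractions for the coefficients studied in [4]. Expanding (5) in $\gamma$, we get
$$
M_{N,T}(t,k)=v^k\sum_{m=0}^k\gamma^m\,N(N+2)\cdots(N+2m-2)\,O_{k,m}(N),
$$
where $O_{k,m}(N)$ is the coefficient of $\theta^{2m}$ in $\langle\mathrm{tr}(G+\theta\Pi)^{2k}\rangle$. By the Wick formula, $O_{k,m}$ sums over the ways of leaving $2m$ sides of the $2k$-gon free and joining the others by untwisted ribbons. Each vertex that touches no free side has weight $N$. Thus the total effect of $m$ twisted ribbons is that of $2m$ free sides and one explicit factor. For $m=k$ only this factor remains, which accounts for the zonal polynomial noticed in [4].

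At $t=T$ the modified entry in (5) has size about $\sqrt N$. This is the critical strength of a rank-one perturbation. At the critical point, the largest eigenvalue is known to follow the square of the GOE Tracy–Widom law [20]. Theorem 2 is an exact relation between the same two models, for the whole density at finite $N$.

In summary, the single moments of all orders do not force a GUE-to-GOE transition, and neither do the correlators of degree $o(N)$. The examples proving these two statements are different, and we have not constructed one system with both properties. Theorem 4 concerns bulk statistics averaged over energy. We leave open the corresponding threshold at the edge of the spectrum.

## APPENDIX A: CORRELATION INEQUALITY

Call a function of an antisymmetric matrix $K$ *increasing* if it is a coordinatewise nondecreasing function of $\sigma(K)$.

We first treat the border. The upper left block of $[K,u][K,u]^{\mathsf T}$ is $KK^{\mathsf T}+uu^{\mathsf T}$. The eigenvalues $\sigma_j([K,u])^2$ of the full matrix occur in pairs. By Cauchy interlacing, $\sigma_j([K,u])^2$ is the $(2j-1)$th largest eigenvalue of the block. Monotonicity of eigenvalues now gives statement (a) of Sec. IV.

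In canonical form, $KK^{\mathsf T}=\mathrm{diag}(\sigma_1^2,\sigma_1^2,\sigma_2^2,\dots)$. Since $b$ is rotation invariant, the same argument shows that
$$
f_2(K)=\big\langle F_2(\sigma([K,\sqrt a\,b]))\big\rangle
$$
is increasing. So is $f_1(K)=F_1(\sigma(K))$.

Next we show that Gaussian smoothing preserves bounded increasing functions. Put $n=\lfloor N/2\rfloor$ and $\mu=N-2n$. If $K$ performs an antisymmetric Brownian motion, started with distinct positive $\sigma_i$, then these coordinates never collide and satisfy [17]
$$
d\sigma_i=dB_i+\Big(\sum_{j\ne i}\frac{2\sigma_i}{\sigma_i^2-\sigma_j^2}+\frac\mu{\sigma_i}\Big)ds+\delta_{in}\,dL .
$$
Here the $B_i$ are independent Brownian motions. For odd $N$, $\sigma_n$ stays positive and $L=0$. For even $N$, the term $\mu/\sigma_i$ is absent and $L$ reflects $\sigma_n$ at zero. The drift is locally Lipschitz, so two solutions $\sigma,\sigma'$ can be driven by the same noise.

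Suppose $\sigma(0)\le\sigma'(0)$, and put $u=\sigma-\sigma'$. Then
$$
du_i=\sum_jM_{ij}(s)u_j\,ds+\delta_{in}(dL-dL'),
$$
where $M(s)$ is the Jacobian of the drift averaged over the segment from $\sigma'$ to $\sigma$. The state space is convex, so $M$ is continuous. Its off-diagonal entries are averages of $4\sigma_i\sigma_j/(\sigma_i^2-\sigma_j^2)^2$ and are nonnegative. Also $(u_n)_+\,dL=0$, because $L$ grows only when $\sigma_n=0$. Therefore
$$
d\sum_i(u_i)_+^2\le2\sum_{i,j}M_{ij}(u_i)_+(u_j)_+\,ds ,
$$
and Gronwall's lemma gives $\sigma\le\sigma'$ at all times.

It follows that, for bounded increasing $f$ and $0<c<1$, the smooth function
$$
(\mathcal U_cf)(K)=\big\langle f(cK+\sqrt{1-c^2}\,A)\big\rangle
$$
is increasing. Repeated or zero values of $\sigma_i(K)$ are covered by continuity.

Finally, expand $f_1$ and $f_2$ in Hermite polynomials of the entries, with components $f_{1,d}$ and $f_{2,d}$ of degree $d$. The average in statement (b) is
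$$
C(r)=\sum_{d\ge0}r^d\langle f_{1,d}(A)f_{2,d}(A)\rangle ,
$$
which is continuous on $[0,1]$. For $0<r<1$, Gaussian integration by parts gives
$$
rC'(r)=\big\langle\nabla\mathcal U_{\sqrt r}f_1(A)\cdot\nabla\mathcal U_{\sqrt r}f_2(A)\big\rangle .
$$
Almost everywhere, the gradients $\nabla\sigma_i$ with respect to the free entries are orthonormal. The scalar product is therefore a sum of products of nonnegative derivatives in the $\sigma_i$. Hence $C'(r)\ge0$, which proves (b). This passage from order preservation to correlation inequalities is classical for diffusions [21].

## APPENDIX B: MOMENT BOUND FOR THE GOE

We prove (15), with $\xi$ the spectrum of $S/\sqrt N$. Constants may depend on $\kappa$, but not on $N$ or on $E\in[-1,1]$.

For $|w|\le2N$, we have $|F_N(w)|\le\min(1,C/|w|)$, and so
$$
(1+w^2)F_N(w)^4\le\frac C{1+w^2}.
$$
By [22, Theorem 2], the probability that an interval $J$ contains at least $k$ eigenvalues of $S/\sqrt N$ is at most $(C|J|N)^k/k!$. The number of $w_j$ in any unit interval thus has a uniformly bounded third moment. By Minkowski's inequality, the part of $Z_*$ with $|w_j|\le2N$ is bounded in $L^3$.

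Put $\Omega=\max_j|\xi_j|$. Since $\rho\le1/\pi$, a point with $|w_j|>2N$ can exist only if $\Omega>5$. For such a point, $|w_j|\le N\Omega$ and
$$
|F_N(w_j)|\le(|w_j|/N)^n\le\Omega^n .
$$
The cube of the remaining part of $Z_*$ is therefore at most
$$
8N^9\,\Omega^{12n+6}\,\mathbf 1_{\{\Omega>5\}} .
$$
Now $12n\le0.12N$, and $\Pr(\Omega>2+s)\le2e^{-Ns^2/4}$ [23]. Since $0.12\ln(2+s)\le s^2/8$ for $s\ge3$, the average of the last expression tends to zero. This proves (15).
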